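\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf The Limits of Reuse in Kernel Quantile Regression:\\
Tight Worst-Case Bounds on Spectral Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel quantile regression is usually fitted at many quantile levels and tuning
parameters. The \texttt{fastkqr} algorithm of Tang, Gu and Wang shares work among
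these fits through warm starts and a single eigen-decomposition, which makes every
product $\varphi(\mb K)\mb v$ with a function of the kernel matrix cheap. We
determine how many such products are needed when they are the only access to
$\mb K$ besides its eigenvalues. Consider $n$ responses in $[-1,1]$, an arbitrary
kernel matrix with diagonal at most one, $T$ equally spaced levels, $L$
geometrically spaced tuning parameters in $[\lambda,2\lambda)$, and an objective
tolerance $\eps\le\lambda\le1$. Up to universal constants, the worst-case number of
products is
\[
\min\Bigl\{n,\ \Bigl(\frac{\min(T^2,\eps^{-1})\min(L^2,\eps^{-1})}{\lambda\eps}\Bigr)^{1/3}\Bigr\}.
\]
The lower bound holds for adaptive randomized algorithms. It shows that exact
solutions require order $n$ products, and that for $T,L\le\eps^{-1/2}$ a grid of
fits to one data set is as hard as $TL$ unrelated problems with a common kernel
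matrix. The upper bound is attained by a deterministic algorithm that uses only
ordinary products $\mb K\mb v$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel quantile regression \citep[KQR,][]{TS06,LL07} estimates a conditional
quantile function by minimizing the check loss of \citet{KB78} plus a squared
kernel norm. It is seldom fitted only once. Describing a conditional distribution
takes many quantile levels, and selecting a model takes many tuning parameters at
each level. The relevant computational cost is therefore that of a whole grid of
problems on the same data.

The \texttt{fastkqr} algorithm of \citet{TGW24} is designed for this task. It
diagonalizes the kernel matrix $\mb K$ once. Each later iteration, at any level,
tuning parameter or smoothing parameter, consists of a few products
$\varphi(\mb K)\mb v$ and costs $\mathcal O(n^2)$ operations. Warm starts carry each
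solution over to the next tuning parameter. On these grounds, Tang, Gu and Wang put
the cost of everything after the eigen-decomposition at $\mathcal O(n^2)$. This
count leaves open how many products are needed, and how much of the work on one
problem can be reused for its neighbors. For ridge regression the reuse is
complete, because one Krylov space serves all tuning parameters \citep{FM99}. We ask
how close any method of this kind can come to that ideal for KQR.

Two lines of earlier work bear on the question. The first counts matrix--vector
products. Lower bounds are known for linear systems \citep{N92,BHSW20,DEM26}, for
several eigenvectors \citep{SAR18}, and for low-rank approximation \citep{Z26}.
Closest to our setting, \citet{Liu23} show that a bound on the trace lowers the
exponent of the inverse regularization parameter from $1/2$ to $1/3$ for one least
squares problem, and \citet{KOS25} exploit a related effect in matrix games. These
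lower bounds do not cover \texttt{fastkqr}, for which a ridge regression or a linear
system in $\mb K$ costs a single product. The second line counts points on a
solution path. Exact paths can have exponentially many pieces \citep{GJM12,MY12},
while order $\eps^{-1/2}$ points are sufficient, and in general necessary, to
approximate a concavely parameterized path to accuracy $\eps$ \citep{G12}. Such
counts do not say how much the second point costs once the first is known. We know
of no matching bounds on the total number of products for a path or grid of KQR
problems.

Our first contribution is a lower bound for every algorithm that accesses $\mb K$
through its eigenvalues and products $\varphi(\mb K)\mb v$. For bounded responses, a
bounded kernel and $\eps\le\lambda\le1$, we show that $T$ levels and $L$ tuning
parameters near $\lambda$ require order
$\min\{n,(TL)^{2/3}(\lambda\eps)^{-1/3}\}$ products in the worst case, as long as
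$T,L\le\eps^{-1/2}$. The proof constructs one data set, with a linear kernel, on
which different grid points pose different linear systems in a hidden random
subspace. A change of measure then shows that these systems cannot be solved
cheaply together.

Our second contribution is an algorithm that attains the bound without logarithmic
factors. It solves the smoothed problem of \citet{TGW24} on a Nystr\"om surrogate of
$\mb K$, and enlarges the surrogate with the resulting score vector. It needs no
eigen-decomposition of $\mb K$, and refining either grid beyond $\eps^{-1/2}$ points
does not increase the order of its cost. For fixed $\lambda$ and large $n$, the
worst-case number of products thus has order $\eps^{-1/3}$ for one fit,
$\eps^{-2/3}$ for a whole path in either parameter, and $\eps^{-1}$ for the whole
two-parameter surface.

Section~\ref{sec:main} defines the computational model and states the main theorem.
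Section~\ref{sec:lower} develops the lower bound and Section~\ref{sec:upper} the
algorithm. Section~\ref{sec:disc} discusses the scope of the results. The proofs are
collected in the supplementary material that follows the references.

\section{The Cost of a Grid of Kernel Quantile Regressions}\label{sec:main}

\subsection{Spectral algorithms}

For a level $\tau$ and a tuning parameter $\lambda'$, the KQR objective is
\begin{equation}\label{eq:G}
G_{\tau,\lambda'}(b,\bs\alpha)=\frac1n\sum_{i=1}^n
\rho_\tau(y_i-b-\mb K_i^\top\bs\alpha)+\frac{\lambda'}2\bs\alpha^\top\mb K\bs\alpha,
\qquad b\in\R,\ \bs\alpha\in\R^n,
\end{equation}
where $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$ and $\mb K_i^\top$ is the $i$th row of
$\mb K$. An \emph{$\eps$-solution} is a pair $(b,\bs\alpha)$ whose objective value is
within $\eps$ of the minimum. We call $(\mb y,\mb K)$ \emph{admissible} if
$\mb y\in[-1,1]^n$ and $\mb K$ is positive semidefinite with diagonal entries at most
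one.

Let $\mb K=\mb U\bs\Lambda\mb U^\top$. A \emph{spectral product} is a vector
$\varphi(\mb K)\mb v=\mb U\varphi(\bs\Lambda)\mb U^\top\mb v$, where $\varphi$ is any
real function and $\mb v\in\R^n$. A \emph{spectral algorithm} is given $\mb y$, the
problem parameters and all eigenvalues of $\mb K$, and obtains further information
on $\mb K$ only by requesting spectral products. It may choose each $(\varphi,\mb v)$
adaptively and at random. All other computation is exact and free.

The update formula, the projection step and the optimality check of
\texttt{fastkqr} each use a bounded number of spectral products. The model therefore
contains \texttt{fastkqr} with any smoothing schedule, momentum rule or warm start.
It also contains gradient methods, and splitting methods that alternate ridge
regressions with coordinatewise operations.

\subsection{The main result}

Consider the grid
\begin{equation}\label{eq:grid}
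\tau_t=\frac{t}{T+1},\quad t=1,\ldots,T,\qquad
\lambda_l=2^{(l-1)/L}\lambda,\quad l=1,\ldots,L.
\end{equation}
Let $Q$ be the smallest number such that some spectral algorithm, making at most $Q$
products, returns $\eps$-solutions at all $TL$ grid points with probability at least
$2/3$ on every admissible input of size $n$. Put $T_\eps=\min(T,\eps^{-1/2})$,
$L_\eps=\min(L,\eps^{-1/2})$ and
\[
M=\min\Bigl\{n,\ \Bigl(\frac{T_\eps^2L_\eps^2}{\lambda\eps}\Bigr)^{1/3}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for all positive integers $n,T,L$
and all $0<\eps\le\lambda\le1$,
\[
\lfloor cM\rfloor\le Q\le CM .
\]
The lower bound persists if $\mb K$ is required to be positive definite. The upper
bound is attained by a deterministic algorithm that uses only products $\mb K\mb v$
and is not given the eigenvalues.
\end{theorem}

The range $[\lambda,2\lambda)$ is chosen for convenience. If the geometric grid is
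continued up to $1$, the upper bounds for successive doublings of $\lambda$ form a
geometric series, and only $C$ changes. Letting $\eps\to0$ with $T=L=1$ gives the
following statement about exact computation.

\begin{corollary}\label{cor:exact}
Let $0<\lambda\le1$. A spectral algorithm that minimizes $G_{1/2,\lambda}$ exactly,
with probability at least $2/3$ on every admissible input, makes at least
$\lfloor cn\rfloor$ products in the worst case.
\end{corollary}

When each product is computed by dense multiplication with $\mb U$, this amounts to
order $n^3$ operations after the eigen-decomposition. The $\mathcal O(n^2)$ cost of
one iteration therefore cannot be made a worst-case bound on a whole fit by any
change of the iteration within this model.

\section{A Lower Bound for Spectral Algorithms}\label{sec:lower}

We isolate a hard problem of linear algebra in Section~\ref{sec:hidden} and embed it
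in a grid of KQR problems in Section~\ref{sec:data}. In Section~\ref{sec:sim} we show
that spectral products give no advantage on the resulting kernel matrix. Norms
without a subscript are Euclidean or operator norms.

\subsection{Many linear systems in a hidden subspace}\label{sec:hidden}

Let $S\ge1$, let $m\ge128S$ be even, and split each $\bs\xi\in\R^{2m}$ as
$(\bs\xi^{(1)},\bs\xi^{(2)},\bs\xi^{(3)})\in\R^S\times\R^{m-S}\times\R^m$. An unknown
orthogonal projection $\mb P$ on $\R^{2m}$ is available through \emph{queries}
$\mb v\mapsto\mb P\mb v$. For each standard basis vector $\mb e_s$ of $\R^S$, we seek a
vector in $\range(\mb P)$ whose first two blocks are close to $(\mb e_s,\mb0)$.

\begin{proposition}\label{prop:hidden}
There is a universal constant $\eta\in(0,1/25]$ such that the following hold when
$\mb P$ is uniformly distributed among the projections of rank $m+4S$.
\begin{enumerate}
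\item[(a)] With probability at least $9/10$, there are
$\bs\xi_1^*,\ldots,\bs\xi_S^*\in\range(\mb P)$ such that $\bs\xi_s^*$ has first two
blocks $(\mb e_s,\mb0)$ and $\|\bs\xi_s^*\|^2\le5m/S$.
\item[(b)] An adaptive randomized algorithm that makes at most $m/2$ queries has
probability less than $1/2$ of returning vectors $\bs\xi_1,\ldots,\bs\xi_S$ in the
span of its answers such that
\begin{equation}\label{eq:goal}
\|\bs\xi_s^{(1)}-\mb e_s\|\le\frac12,\qquad
\|\bs\xi_s^{(2)}\|^2\le\frac{\eta S}{m},\qquad s=1,\ldots,S.
\end{equation}
\end{enumerate}
\end{proposition}

To prove (b), we compare the ranks $m+4S$ and $m-4S$. The unexplored part of $\mb P$
stays uniformly distributed, as in the Wishart argument of \citet{BHSW20}, and the
two laws of the answers have divergence $\mathcal O(S^2)$. For large $S$ this is
enough to tell the ranks apart, so indistinguishability gives no bound. At the
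smaller rank, however, vectors satisfying \eqref{eq:goal} exist with probability at
most $e^{-100S^2}$, which is too small for a divergence of that size.

\subsection{A data set that poses different systems at different grid points}\label{sec:data}

Let $p,q,m$ be powers of two and $S=pq$. For a small universal constant $c_1$, assume
\begin{equation}\label{eq:cond}
\begin{gathered}
p\le\max(1,T/80),\qquad q\le\max(1,L/80),\qquad \eps\max(p,q)^2\le c_1,\\
128S\le m\le n/100,\qquad m^3\le c_1S^2/(\lambda\eps).
\end{gathered}
\end{equation}
Define
\[
r=\Bigl\lfloor\frac{n}{100m}\Bigr\rfloor,\quad
\omega=\frac{mr}{n}\in\Bigl[\frac1{200},\frac1{100}\Bigr],\quad
\eps_0=\frac{\eps}{\omega^2},\quad g=5000\eps_0,\quad
\nu=\Bigl(\frac{\eps S}{gm}\Bigr)^{1/2}\le1 .
\]
The construction uses the following fixed objects.
\begin{itemize}
\item Thresholds $\zeta_{p,1}=0$ and $\zeta_{p,k}=0.3+(k-\frac12)/(20p)$ for
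$2\le k\le p$.
\item The matrix $\mb D_p$ with $(\mb D_p\mb v)_k=(v_k-v_{k+1})/2$ for $k<p$ and
$(\mb D_p\mb v)_p=(v_p+v_1)/2$. Let $\bs\sigma_p^i\in\R^p$ have its first $i$ entries
equal to $1$ and the others equal to $-1$. Then $\|\mb D_p\|\le1$ and
$\mb D_p\bs\sigma_p^i=\mb e_i$ for $1\le i\le p$.
\item The matrix $\mb A_p\in\{\pm1\}^{2p\times p}$ obtained by stacking a Hadamard
matrix on its negative. Its columns are orthogonal and each sums to zero. The matrix
$\mb O=(\mb A_p\otimes\mb A_q)/\sqrt{4S}$ has $S$ orthonormal columns, indexed by
$s=(i,j)$.
\item A matrix $\mb E\in\R^{2m\times m}$ with orthonormal columns such that
\begin{equation}\label{eq:kashin}
\|\mb E\mb v\|_1\ge c_0\sqrt m\,\|\mb v\|\quad\text{for all }\mb v\in\R^m .
\end{equation}
By the theorem of \citet{K77}, such a matrix exists for every $m$, with a universal
$c_0>0$.
\end{itemize}

The coefficient vector is $\bs\theta=(d_1,d_2,\mb c,\mb c',\mb w,\mb z)$, where
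$d_1,d_2\in\R$, $\mb c\in\R^p$, $\mb c'\in\R^q$, $\mb w=(w_{kl})\in\R^{4S}$ and
$\mb z=(\mb z',\mb z'')\in\R^m\times\R^m$. Write
\[
h_{kl}=100p\,(\mb A_p\mb D_p\mb c)_k+100q\,(\mb A_q\mb D_q\mb c')_l-\tfrac12,
\qquad k\le2p,\ l\le2q,
\]
and consider the loss
\begin{align}
\ell_\tau(\bs\theta)={}&\rho_\tau(1-d_1)+|1-d_2/2|\label{eq:l1}\\
&+\frac1{100p}\sum_{k=1}^p|d_1-\zeta_{p,k}-(\mb c)_k|
+\frac1{100q}\sum_{l=1}^q|d_2-\zeta_{q,l}-(\mb c')_l|\label{eq:l2}\\
&+\frac1{4S}\sum_{k,l}\bigl|g\,h_{kl}-\sqrt{2gS}\,w_{kl}\bigr|\label{eq:l3}\\
&+\frac1{2m\sqrt\lambda}\bigl\|\mb E\{\mb z'-\nu(\mb O^\top\mb w,\mb0)\}\bigr\|_1\label{eq:l4}\\
&+\frac1m\sum_{k=1}^m\Bigl\{\rho_\tau\Bigl(1+\frac{z_k''}{2\sqrt\lambda}\Bigr)
+\rho_\tau\Bigl(1-\frac{z_k''}{2\sqrt\lambda}\Bigr)\Bigr\}.\label{eq:l5}
\end{align}
Under a ridge penalty, each line has a simple role. Line~\eqref{eq:l1} makes
$(d_1,d_2)$ move with the level and the tuning parameter. Line~\eqref{eq:l2} records
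in $(\mb c,\mb c')$ the cell $s=(i,j)$ that contains $(d_1,d_2)$. Line~\eqref{eq:l3}
combines the two records so that $\mb O^\top\mb w$ is close to a multiple of
$\mb e_s$. Line~\eqref{eq:l4} then poses the $s$th system of
Section~\ref{sec:hidden}. Line~\eqref{eq:l5} is constant for small $\mb z''$ and
serves only to flatten the spectrum of $\mb K$.

Since $|t|=\rho_\tau(t)+\rho_\tau(-t)$, and since $p$, $q$ and $4S$ divide $m$,
repeating terms gives
\[
\ell_\tau(\bs\theta)=\frac1m\sum_{k=1}^{15m}\rho_\tau(o_k-\mb a_k^\top\bs\theta)
\]
for numbers $o_k$ and vectors $\mb a_k$ that do not depend on $\tau$. The five lines
contribute $3m$, $4m$, $2m$, $4m$ and $2m$ terms. For each $k$ we create $r$
observations with response $\omega o_k$. Their covariate is $\sqrt\lambda\,\mb a_k$
with its $\mb z$-block multiplied by $\mb P$. The remaining $n-15mr$ observations
have zero response and zero covariate. With the linear kernel,
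\begin{equation}\label{eq:K}
\mb K=\mb B\mb B^\top+\mb J\mb P\mb J^\top,
\end{equation}
where the rows of $\mb J\in\R^{n\times2m}$ are the $\mb z$-blocks before projection,
and the rows of $\mb B$ hold the other $2+p+q+4S\le8S$ coordinates. None of $\mb y$,
$\mb B$ and $\mb J$ depends on $\mb P$. Lines~\eqref{eq:l4} and~\eqref{eq:l5} give
$\mb J^\top\mb J=(r/2)\mb I$.

\begin{proposition}\label{prop:embed}
Let $0<\eps\le\lambda\le1$, and assume \eqref{eq:cond} with $c_1$ sufficiently small.
Then $(\mb y,\mb K)$ is admissible for every $\mb P$. Moreover, there are $S$ points
of the grid~\eqref{eq:grid} and numbers $\kappa_1,\ldots,\kappa_S$, not depending on
$\mb P$, with the following property. If the vectors in
Proposition~\ref{prop:hidden}(a) exist and $(b_s,\bs\alpha_s)$ is an $\eps$-solution
at the $s$th point, then the vectors $\bs\xi_s=\kappa_s\mb P\mb J^\top\bs\alpha_s$
satisfy \eqref{eq:goal}.
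\end{proposition}

\subsection{Simulating spectral products}\label{sec:sim}

The matrix~\eqref{eq:K} is a low-rank perturbation of a matrix with only two distinct
eigenvalues. Outside a small subspace, every function of it is therefore an affine
function of it.

\begin{proposition}\label{prop:sim}
Suppose that the rank of $\mb P$ is known. After at most $8S$ preliminary queries to
$\mb P$, the eigenvalues of the matrix~\eqref{eq:K} can be computed with no further
query, and each spectral product with one further query.
\end{proposition}

Propositions~\ref{prop:hidden}--\ref{prop:sim} together give $Q>m/4$. The lower bound
in Theorem~\ref{thm:main} follows by making $m$ as large as \eqref{eq:cond} allows.

\section{An Algorithm with the Optimal Number of Products}\label{sec:upper}

\subsection{Smoothing on an adaptive Nystr\"om surrogate}

Let $\mathcal V$ be the span of the vectors that have been multiplied by $\mb K$ so
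far, and let the columns of $\mb V$ span $\mathcal V$. These products determine the
objective~\eqref{eq:G} for $\bs\alpha\in\mathcal V$, and also the Nystr\"om surrogate
$\mb K_{\mathcal V}=\mb K\mb V(\mb V^\top\mb K\mb V)^+\mb V^\top\mb K$ \citep{WS01}.
Define
\[
\mathcal U_\tau=\{\mb u\in[\tau-1,\tau]^n:\mb1^\top\mb u=0\},\qquad
F_{\mathcal V}(\mb u)=\frac{\mb u^\top\mb K_{\mathcal V}\mb u}{2n\lambda'}-\mb y^\top\mb u .
\]
By duality, for $\tau\in[0,1]$,
\begin{equation}\label{eq:dual}
W_{\mathcal V}(\tau,\lambda'):=\min_{b\in\R,\ \bs\alpha\in\mathcal V}
G_{\tau,\lambda'}(b,\bs\alpha)=-\frac1n\min_{\mb u\in\mathcal U_\tau}F_{\mathcal V}(\mb u).
\end{equation}
We write $W$ and $F$ when $\mathcal V=\R^n$. Once $W_{\mathcal V}\le W+\eps$ at a
point $(\tau,\lambda')$, an $\eps$-solution there can be computed without further
products.

The algorithm has parameters $k>0$ and $N\ge1$. It starts from $\mathcal V=\{\mb0\}$
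and keeps $\mathcal V$ from one problem to the next. To \emph{process} a problem
$(\mb y,\tau,\lambda')$ with $\lambda'\ge\lambda$, it sets $\mb v_0=\mb0$ and carries
out the following steps for $j=1,\ldots,N$.
\begin{enumerate}
\item With $\gamma_j=2/(k\lambda j^2)$, compute
$\mb v=\argmin_{\mb u\in\mathcal U_\tau}\{F_{\mathcal V}(\mb u)+\gamma_j\|\mb u\|^2\}$.
\item Request $\mb K\mb v$, compute $e=\mb v^\top(\mb K-\mb K_{\mathcal V})\mb v$, and
then add $\mb v$ to $\mathcal V$.
\item If $e\le(n/k)\|\mb v-\mb v_{j-1}\|^2$, accept $\mb v_j=\mb v$. Otherwise return
to Step~1 with the same $j$.
\end{enumerate}

The $\gamma$-smoothed check loss of \citet{TGW24} equals
$\max_{\tau-1\le u\le\tau}\{ut-\gamma(u-\tau)(u-\tau+1)\}$. Step~1 is thus the dual of
their smoothed problem with $\mb K_{\mathcal V}$ in place of $\mb K$. They suggest
Nystr\"om surrogates as a direction for future work. Our analysis uses an estimate
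sequence in the manner of \citet{N05}. The idea of charging each failed smoothness
test to progress in learning the matrix is taken from \citet{KOS25}.

\begin{proposition}\label{prop:alg}
Let $\mb K$ be positive semidefinite with $\tr\mb K\le n$. Set
$k=\{S^2/(\lambda\eps)\}^{1/3}$ and $N=\lceil(2k\lambda\eps)^{-1/2}\rceil$. Processing
at most $S$ problems with $\lambda'\ge\lambda$ takes at most $S+2k$ products in total,
and each problem satisfies $W_{\mathcal V}\le W+\eps$ once it has been processed. The
problems may be chosen adaptively and may have different response vectors.
\end{proposition}

\subsection{Covering a fine grid}

On a fine grid, most problems need not be processed. We choose levels by bisection,
as in the sandwich approximation of concave functions \citep{R92,G12}, and choose
tuning parameters with relative spacing of order $\sqrt\eps$.

\begin{proposition}\label{prop:cover}
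Let $(\mb y,\mb K)$ be admissible and $\eps\le1$. One can adaptively choose
$\mathcal O(T_\eps L_\eps)$ points of $[0,1]\times[\lambda,2\lambda]$ so that, after
they are processed with tolerance $\eps/8$, the inequality $W_{\mathcal V}\le W+\eps$
holds on the whole grid~\eqref{eq:grid}.
\end{proposition}

\section{Discussions}\label{sec:disc}

We have determined the worst-case number of spectral products for a grid of KQR
problems. Suppose that $T,L\le\eps^{-1/2}$ and $n$ is large. Compared with $TL$
separate runs of an optimal solver, sharing work saves a factor of order
$(TL)^{1/3}$ and no more. Proposition~\ref{prop:alg} obtains this saving for
unrelated response vectors and with ordinary products. In the worst case, therefore,
neither the closeness of neighboring problems nor access to arbitrary functions of
$\mb K$ improves the order of the count.

These conclusions have a limited scope. The hard instance uses a linear kernel in
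dimension of order $m$, and the constant $c$ from our proof is very small, so the
theorem does not conflict with the timings that \citet{TGW24} report for the radial
basis kernel. The model charges one product for each column of $\mb K$ that is read,
and it does not bound the running time of methods that factor submatrices. The upper
bound counts products only, and excludes the cost of the quadratic programs solved
with the surrogate. We have not determined the complexity for $\eps>\lambda$, for the
radial basis kernel, or for levels coupled by a crossing penalty.

\newpage
\appendix
\renewcommand\thesection{S\arabic{section}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:hidden}}

We use the standard fact that the projection of a fixed unit vector onto a uniformly
distributed $a$-dimensional subspace of $\R^{a+a'}$ has squared length distributed as
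$\mathrm{Beta}(a/2,a'/2)$.

\paragraph{Part (a).}
Fix $s$. The vectors whose first two blocks form a multiple of $(\mb e_s,\mb0)$ make up
a space of dimension $m+1$. Almost surely, $\range(\mb P)$ meets this space in a
subspace of dimension $4S+1$, which is uniformly distributed within it by rotation
invariance. Let $\beta$ be the squared length of the projection of
$(\mb e_s,\mb0,\mb0)$ onto the intersection. Dividing this projection by $\beta$ gives
a vector $\bs\xi_s^*$ with the required blocks and $\|\bs\xi_s^*\|^2=1/\beta$. Since
\[
\E\beta^{-S}=\prod_{i=1}^S\frac{m+1-2i}{4S+1-2i}\le\Bigl(\frac m{2S}\Bigr)^S,
\]
Markov's inequality gives $\Pr(1/\beta>5m/S)\le10^{-S}$. A union bound finishes the
proof, because $S\,10^{-S}\le1/10$.

\paragraph{Part (b).}
Let $\pi_+$ and $\pi_-$ be the probabilities of success when $\mb P$ is uniform of rank
$m+4S$ and $m-4S$, respectively. Success is determined by the algorithm's random seed
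and the answers it receives.

\emph{Step 1: the divergence between the answers.}
The span of the past queries and answers is invariant under $\mb P$, and $\mb P$ is
known on it. We may thus assume that the algorithm makes exactly $m/2$ queries, each a
unit vector orthogonal to this span. This can only enlarge the span of the answers.

Let the rank be $\varrho\in\{m+4S,m-4S\}$. We claim that after $j$ queries the span has
dimension $2j$ and that, given the past, $\mb P$ is a uniform projection of rank
$\varrho-j$ on its orthogonal complement. If this holds for $j$, the next query $\mb v$
has the answer
\[
\mb P\mb v=\beta\mb v+\sqrt{\beta(1-\beta)}\,\mb u,\qquad
\beta\sim\mathrm{Beta}\Bigl(\frac{\varrho-j}2,\frac{2m-\varrho-j}2\Bigr).
\]
Here $\mb u$ is independent of $\beta$ and uniform among the unit vectors of the
complement that are orthogonal to $\mb v$. The plane spanned by $\mb v$ and $\mb u$ is
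invariant under $\mb P$, which has rank one on it. The conditional law of $\mb P$ given
the new answer is invariant under all rotations that fix the enlarged span pointwise.
This proves the claim for $j+1$.

Only the law of $\beta$ depends on $\varrho$. With $a=(m+4S-j)/2$ and $a'=a-4S$, the
two laws are $\mathrm{Beta}(a,a')$ and $\mathrm{Beta}(a',a)$, whose density ratio is
$\{\beta/(1-\beta)\}^{4S}$. Let $\psi$ be the digamma function, so that
$\psi'(t)\le1/(t-1)$ for $t>1$. Since $a'-1\ge m/5$, the Kullback--Leibler divergence
is
\[
4S\{\psi(a)-\psi(a')\}\le\frac{16S^2}{a'-1}\le\frac{80S^2}m .
\]
By the chain rule, the divergence over $m/2$ queries is at most $40S^2$. The data
processing inequality, applied to the event of success, gives
\begin{equation}\label{eq:dp}
\pi_+\log(1/\pi_-)\le40S^2+\log2 .
\end{equation}

\emph{Step 2: success at the smaller rank forces many small eigenvalues.}
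Let $\mb P$ have rank $m-4S$. Almost surely,
$\mathcal N=\{\mb v\in\R^m:\mb P(\mb v,\mb0)=\mb0\}$ has dimension $4S$, and it is
uniformly distributed. Let $\mb C$ be $m/S$ times the upper left $S\times S$ block of
the projection onto $\mathcal N$.

For $\bs\xi\in\range(\mb P)$, the vector $(\bs\xi^{(1)},\bs\xi^{(2)})$ is orthogonal to
$\mathcal N$. Hence $(\bs\xi^{(1)},\mb0)$ and $(\mb0,\bs\xi^{(2)})$ have opposite
projections onto $\mathcal N$, and
$\bs\xi^{(1)\top}\mb C\bs\xi^{(1)}\le(m/S)\|\bs\xi^{(2)}\|^2$. On success, the matrix
$\mb X$ with columns $\bs\xi_s^{(1)}$ therefore satisfies
\[
\tr(\mb X^\top\mb C\mb X)\le\eta S,\qquad\|\mb X-\mb I\|_F\le\sqrt S/2 .
\]
Let $\bs\Pi$ project onto the eigenvectors of $\mb C$ with eigenvalue above $25\eta$.
Then $\|\bs\Pi\mb X\|_F\le\sqrt S/5$, so $\|\bs\Pi\|_F\le0.7\sqrt S$ and $\bs\Pi$ has
rank at most $0.49S$. At least $S/2$ eigenvalues of $\mb C$ are thus at most
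$25\eta\le1$. Bounding each remaining eigenvalue by its exponential, we obtain
\begin{equation}\label{eq:det}
\det\mb C\le(25\eta)^{S/2}\exp(\tr\mb C).
\end{equation}

\emph{Step 3: the probability of \eqref{eq:det}.}
Let $\bs\Gamma$ be an $m\times S$ standard Gaussian matrix with QR factorization
$\bs\Gamma=\mb Y\bs\Delta$. The frame $\mb Y$ is uniform and independent of
$\bs\Delta$. The diagonal entries of $\bs\Delta$ are independent $\chi_{m-j+1}$
variables, and its other entries have mean zero. Let $\bs\Gamma_1$ and $\mb Y_1$
consist of the first $4S$ rows. Then $\mb C$ has the law of
$(m/S)\mb Y_1^\top\mb Y_1$.

Since $(\E\chi_d)^2\ge d-1$, we have
$\|\E(\bs\Gamma_1\mid\mb Y)\|_F^2\ge(m-S)\|\mb Y_1\|_F^2$. As $(m-S)/4\ge m/5$, Jensen's
inequality gives
\begin{equation}\label{eq:m1}
\E\exp(S\tr\mb C/5)\le\E\exp(\|\bs\Gamma_1\|_F^2/4)=2^{2S^2}.
\end{equation}
Next, $\det(\bs\Gamma_1^\top\bs\Gamma_1)=\det(\mb Y_1^\top\mb Y_1)\det(\bs\Delta)^2$,
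and the two factors on the right are independent. The left side is distributed as a
product of independent $\chi^2_{4S-j+1}$ variables, $j\le S$, so
\[
\E\det(\bs\Gamma_1^\top\bs\Gamma_1)^{-S}
=\prod_{j=1}^S\prod_{i=1}^S\frac1{4S-j+1-2i}\le S^{-S^2}.
\]
Also $\E\det(\bs\Delta)^{-2S}\ge\{\E\det(\bs\Delta)^2\}^{-S}\ge m^{-S^2}$. It follows
that $\E(\det\mb C)^{-S}\le1$, and hence $\E(\det\mb C)^{-S/5}\le1$. Together with
\eqref{eq:m1} and the Cauchy--Schwarz inequality, this yields
\[
\E\{\exp(\tr\mb C)/\det\mb C\}^{S/10}\le2^{S^2}.
\]
By \eqref{eq:det} and Markov's inequality, $\pi_-\le\{2(25\eta)^{1/20}\}^{S^2}$. Choose
$\eta$ so that $2(25\eta)^{1/20}=e^{-100}$. Then \eqref{eq:dp} gives
$\pi_+\le(40+\log2)/100<1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:embed}}

Since $g\le2\cdot10^8\eps$, we may take $c_1$ so small that
\begin{equation}\label{eq:small}
g\max(p,q)^2\le10^{-9}.
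\end{equation}

\emph{Step 1: admissibility and removal of the intercept.}
All $|o_k|$ are at most one. The vectors $\mb a_k$ from lines~\eqref{eq:l1}
and~\eqref{eq:l2} have norm at most one. Those from line~\eqref{eq:l3} have squared
norm at most $10^4g^2(p^3+q^3)+2gS\le1$, by \eqref{eq:small}. Those from
lines~\eqref{eq:l4} and~\eqref{eq:l5} have squared norm at most
$(1+\nu^2)/(4\lambda)$. As $\lambda\le1$, every covariate has norm at most one, and the
input is admissible.

Let $\tau\in[1/4,3/4]$ and $\mu=\lambda/\lambda'\in[1/2,1]$. At least $0.85n$
observations have zero response and zero covariate, and each of them has loss
$\rho_\tau(-b)\ge|b|/4$. The loss of each other observation is $1$-Lipschitz in $b$.
Hence $G_{\tau,\lambda'}(b,\bs\alpha)\ge G_{\tau,\lambda'}(0,\bs\alpha)$. With
\[
\bs\theta(\bs\alpha)=\frac{\sqrt\lambda}{\omega}(\mb B^\top\bs\alpha,\ \mb P\mb J^\top\bs\alpha),
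\qquad\Phi(\bs\theta)=\ell_\tau(\bs\theta)+\frac{\|\bs\theta\|^2}{2\mu},
\]
substitution gives $G_{\tau,\lambda'}(0,\bs\alpha)=\omega^2\Phi(\bs\theta(\bs\alpha))$.
Conversely, let $\bs\theta^*$ have its $\mb z$-block in $\range(\mb P)$. Projecting it
onto the span of the covariates preserves all $\mb a_k^\top\bs\theta^*$ and does not
increase its norm, so $\min G_{\tau,\lambda'}\le\omega^2\Phi(\bs\theta^*)$. Every
$\eps$-solution therefore satisfies
\begin{equation}\label{eq:compare}
\Phi(\bs\theta(\bs\alpha))\le\Phi(\bs\theta^*)+\eps_0 .
\end{equation}

\emph{Step 2: the grid point for $s=(i,j)$.}
We choose a grid point with $\tau\in[1/4,3/4]$ such that the numbers
\[
d_1^*=\mu\Bigl(\tau-\frac{2i-p}{100p}\Bigr),\qquad
d_2^*=\mu\Bigl(\frac12-\frac{2j-q}{100q}\Bigr)
\]
satisfy, for all $k\le p$ and $l\le q$,
\begin{equation}\label{eq:margin}
(\bs\sigma_p^i)_k(d_1^*-\zeta_{p,k})\ge\frac1{80p},\qquad
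(\bs\sigma_q^j)_l(d_2^*-\zeta_{q,l})\ge\frac1{80q}.
\end{equation}
Both numbers lie in $[0.1,0.8]$, so the cases $k=1$ and $l=1$ hold automatically. The
other cases hold if $d_1^*$ is within $1/(80p)$ of $0.3+i/(20p)$ and $d_2^*$ is within
$1/(80q)$ of $0.3+j/(20q)$.

First choose $\mu$. If $q=1$, take $\mu=1$. Otherwise, the value of $\mu$ that puts
$d_2^*$ exactly on its target lies in $[0.58,0.72]$, and we take a grid value
$\lambda/\lambda_l$ within $1/L\le1/(80q)$ of it. Then choose $\tau$. If $p=1$, take any
grid level in $[1/3,2/3]$. Otherwise, the value of $\tau$ that puts $d_1^*$ exactly on
its target lies in $[0.29,0.71]$, and we take a grid level within $1/T\le1/(80p)$ of
it. This proves \eqref{eq:margin}.

\emph{Step 3: a comparison point.}
Define signs
\[
\varsigma_{kl}=\tfrac12\{-1+(\mb A_p)_{ki}+(\mb A_q)_{lj}+(\mb A_p)_{ki}(\mb A_q)_{lj}\}.
\]
Thus $\varsigma_{kl}=1$ if both matrix entries equal $1$, and $\varsigma_{kl}=-1$
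otherwise. The columns of $\mb A_p$ and $\mb A_q$ are orthogonal and sum to zero, so
$\mb O^\top\bs\varsigma=\sqrt S\,\mb e_s$. Put $\delta=\mu\sqrt{g/8}$, and let
$\bs\theta^*$ consist of $d_1^*$, $d_2^*$ and
\[
\mb c^*=\frac{\mu\bs\sigma_p^i}{100p},\qquad
\mb c'^*=\frac{\mu\bs\sigma_q^j}{100q},\qquad
\mb w^*=\frac{\delta\bs\varsigma}{\sqrt S},\qquad
\mb z^*=\nu\delta\,\bs\xi_s^* .
\]
Then $\mb O^\top\mb w^*=\delta\mb e_s$, so line~\eqref{eq:l4} vanishes at $\bs\theta^*$.
Moreover, $\|\mb z^*\|^2\le\nu^2(g/8)(5m/S)\le\eps\le\lambda$.

We now identify the signs of the other residuals at $\bs\theta^*$. Those in
lines~\eqref{eq:l1} and~\eqref{eq:l5} are positive. Those in line~\eqref{eq:l2} have
signs $\bs\sigma_p^i$ and $\bs\sigma_q^j$, by \eqref{eq:margin}. In line~\eqref{eq:l3},
\[
h_{kl}=\mu\{(\mb A_p)_{ki}+(\mb A_q)_{lj}\}-\tfrac12,\qquad
\varsigma_{kl}h_{kl}\ge\tfrac12,\qquad\sqrt{2gS}\,|w_{kl}^*|=\mu g/2,
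\]
so each residual is zero or has sign $\varsigma_{kl}$.

\emph{Step 4: a quadratic minorant.}
Let $\ell^{\mathrm{sys}}$ denote line~\eqref{eq:l4}. Obtain $\Phi_0$ from $\Phi$ by
deleting $\ell^{\mathrm{sys}}$ and replacing every other check loss or absolute value
by the linear branch identified in Step~3. Then
\[
\Phi\ge\Phi_0+\ell^{\mathrm{sys}},\qquad\Phi(\bs\theta^*)=\Phi_0(\bs\theta^*),
\]
and $\Phi_0$ is quadratic with Hessian $\mb I/\mu\succeq\mb I$.

Consider the gradient of $\Phi_0$ at $\bs\theta^*$. Its components for $d_1$, $d_2$ and
$\mb w$ vanish by the choice of $d_1^*$, $d_2^*$ and $\mb w^*$. In the $\mb c$-block,
the contributions of line~\eqref{eq:l2} and of the penalty cancel. What remains comes
from line~\eqref{eq:l3} and equals
\[
\frac{100pg}{4S}\,\mb D_p^\top\mb A_p^\top\Bigl(\sum_l\varsigma_{kl}\Bigr)_{k\le2p}.
\]
Its norm is at most $(100pg/4S)\sqrt{2p}\cdot2q\sqrt{2p}=100pg$. Likewise, the
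$\mb c'$-block has norm at most $100qg$. The linear branches in line~\eqref{eq:l5} sum
to a constant, so the $\mb z$-block is $\mb z^*/\mu$. By \eqref{eq:small} and
$\eps_0\ge10^4\eps$,
\[
\|\nabla\Phi_0(\bs\theta^*)\|^2\le10^4g^2(p^2+q^2)+4\eps\le\eps_0 .
\]
Let $\bs\theta=\bs\theta(\bs\alpha_s)$ and $t=\|\bs\theta-\bs\theta^*\|$.
Inequality~\eqref{eq:compare} now gives
$t^2/2-\sqrt{\eps_0}\,t+\ell^{\mathrm{sys}}(\bs\theta)\le\eps_0$. Completing the square,
we find
\begin{equation}\label{eq:close}
t\le3\sqrt{\eps_0},\qquad\ell^{\mathrm{sys}}(\bs\theta)\le2\eps_0 .
\end{equation}

\emph{Step 5: conclusion.}
Take $\kappa_s=\sqrt\lambda/(\omega\nu\delta)$, so that $\bs\xi_s=\mb z/(\nu\delta)$.
Then
\[
(\bs\xi_s^{(1)},\bs\xi_s^{(2)})=(\mb e_s,\mb0)
+\delta^{-1}\bigl(\mb O^\top(\mb w-\mb w^*),\mb0\bigr)+\mb f,\qquad
\mb f=\frac{\mb z'-\nu(\mb O^\top\mb w,\mb0)}{\nu\delta}.
\]
Since $\delta^2\ge g/32$, the middle term has norm at most
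$3(32\eps_0/g)^{1/2}\le1/4$. By \eqref{eq:kashin} and \eqref{eq:close},
\[
\|\mb f\|^2\le\frac{16\eps_0^2m\lambda}{c_0^2}\cdot\frac{32m}{\eps S}
=\frac{512}{c_0^2\omega^4}\cdot\frac{\lambda\eps m^3}{S^2}\cdot\frac Sm
\le\frac{\eta S}{m},
\]
where the last step uses \eqref{eq:cond} with $c_1$ small enough. In particular
$\|\mb f\|\le1/4$, and \eqref{eq:goal} follows.\qed

\subsection{Proof of Proposition~\ref{prop:sim}}

Let $\mb K_0=\mb J\mb P\mb J^\top$, so that $\mb K_0^2=(r/2)\mb K_0$. Use at most $8S$
queries to compute $\mb K_0\mb B$, and put
$\mathcal W=\range(\mb B)+\range(\mb K_0\mb B)$. This space is invariant under both
$\mb K_0$ and $\mb B\mb B^\top$, and both matrices are known on it. On
$\mathcal W^\perp$ we have $\mb K=\mb K_0$, whose eigenvalues are $0$ and $r/2$. The
multiplicity of $r/2$ there is the rank of $\mb P$ minus the rank of $\mb K_0$ on
$\mathcal W$. All eigenvalues of $\mb K$ are therefore known. Finally, for
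$\mb v=\mb v_1+\mb v_2$ with $\mb v_1\in\mathcal W$ and $\mb v_2\in\mathcal W^\perp$,
\[
\varphi(\mb K)\mb v=\varphi(\mb K|_{\mathcal W})\mb v_1+\varphi(0)\mb v_2
+\frac{\varphi(r/2)-\varphi(0)}{r/2}\,\mb J\mb P\mb J^\top\mb v_2,
\]
which takes one query.\qed

\subsection{Proof of Proposition~\ref{prop:alg}}

Let $\bs\Pi$ be the orthogonal projection onto $\mb K^{1/2}\mathcal V$. Then
$\mb K_{\mathcal V}=\mb K^{1/2}\bs\Pi\mb K^{1/2}$. The remainder
$\mb R=\mb K-\mb K_{\mathcal V}$ is thus positive semidefinite, vanishes on
$\mathcal V$, and decreases as $\mathcal V$ grows. To verify \eqref{eq:dual}, write
$\rho_\tau(t)=\max_{\tau-1\le u\le\tau}ut$ and apply the minimax theorem. Minimizing
over $b$ imposes $\mb1^\top\mb u=0$, and minimizing over
$\mb K^{1/2}\bs\alpha\in\range(\bs\Pi)$ contributes
$-\|\bs\Pi\mb K^{1/2}\mb u\|^2/(2n^2\lambda')$.

\emph{Number of products.}
Suppose that $\mb v$ is rejected, and put $\mb d=\mb v-\mb v_{j-1}$. Since
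$\mb R\mb v_{j-1}=\mb0$, we have $\mb d^\top\mb R\mb d=e>(n/k)\|\mb d\|^2$. Adding
$\mb v$ to $\mathcal V$ subtracts $\mb R\mb d\mb d^\top\mb R/e$ from $\mb R$. By the
Cauchy--Schwarz inequality, this lowers $\tr\mb R$ by
\[
\|\mb R\mb d\|^2/e\ge e/\|\mb d\|^2>n/k .
\]
As $\tr\mb K\le n$, there are at most $k$ rejections over all problems together. The
number of accepted vectors is at most
$SN\le S+S(2k\lambda\eps)^{-1/2}\le S+k$.

\emph{Accuracy.}
Fix one problem. Let $F_j$ and $\mb R_j$ be the function $F_{\mathcal V}$ and the
remainder in force when the accepted vector $\mb v_j$ was computed, so that
$F_1\le F_2\le\cdots\le F$. Put $a_j=k\lambda j^2/4$, $\Psi_0=0$, $\bar{\mb v}_0=\mb0$
and, for $j\ge1$,
\[
\Psi_j=\min_{\mb u\in\mathcal U_\tau}\Bigl\{a_jF_j(\mb u)+\frac{\|\mb u\|^2}2\Bigr\},\qquad
\bar{\mb v}_j=\frac{a_{j-1}\bar{\mb v}_{j-1}+(a_j-a_{j-1})\mb v_j}{a_j}\in\mathcal U_\tau .
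\]
The minimum is attained at $\mb v_j$, because $\gamma_j=1/(2a_j)$. We show by induction
that $a_jF(\bar{\mb v}_j)\le\Psi_j$, which is clear for $j=0$. Strong convexity and the
monotonicity of the $F_j$ give
\[
a_{j-1}F_j(\mb v_j)+\tfrac12\|\mb v_j\|^2\ge\Psi_{j-1}+\tfrac12\|\mb v_j-\mb v_{j-1}\|^2,
\]
with equality for $j=1$. By the induction hypothesis,
$\Psi_{j-1}\ge a_{j-1}F_j(\bar{\mb v}_{j-1})$. Adding $(a_j-a_{j-1})F_j(\mb v_j)$ and
using the convexity of $F_j$, we get
\[
\Psi_j\ge a_jF_j(\bar{\mb v}_j)+\tfrac12\|\mb v_j-\mb v_{j-1}\|^2 .
\]
Now $\mb R_j\bar{\mb v}_{j-1}=\mb0$ and $(a_j-a_{j-1})^2/a_j\le k\lambda$. The acceptance
test therefore gives
\[
a_j(F-F_j)(\bar{\mb v}_j)=\frac{(a_j-a_{j-1})^2}{a_j}\cdot
\frac{\mb v_j^\top\mb R_j\mb v_j}{2n\lambda'}\le\tfrac12\|\mb v_j-\mb v_{j-1}\|^2,
\]
which completes the induction.

Summing $(u_i-\tau)(u_i-\tau+1)\le0$ over $i$ shows that
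$\|\mb u\|^2\le n\tau(1-\tau)\le n/4$ on $\mathcal U_\tau$. Hence
$\min F\le\Psi_N/a_N\le\min F_N+n/(8a_N)$. By \eqref{eq:dual}, the current space and
all later ones satisfy $W_{\mathcal V}-W\le1/(2k\lambda N^2)\le\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:cover}}

Put $\eps'=\eps/8$. The functions $W$ and $W_{\mathcal V}$ are minima of functions that
are affine in $(\tau,\lambda')$, so they are concave. By \eqref{eq:dual}, they are also
convex in $1/\lambda'$ for fixed $\tau$. Taking $\bs\alpha=\mb0$ and $b=\pm1$ shows that
$0\le W\le2\min(\tau,1-\tau)\le1$. In particular, the slopes of $W$ in $\tau$ lie in
$[-2,2]$.

\emph{Choice of levels.}
Fix $\lambda'$. If $T\le\eps^{-1/2}$, process the $T$ levels. Otherwise, define the
\emph{defect} of a function on an interval as its value at the midpoint minus the
average of its values at the endpoints. Whenever a level is processed, record the
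current value of $W_{\mathcal V}$ there. It lies between $W$ and $W+\eps'$. Starting
from $[0,1]$, process the endpoints and the midpoint of the interval. If the recorded
values have defect above $2\eps'$, bisect the interval and repeat on both halves,
processing each level only once.

On a bisected interval, $W$ has defect above $\eps'$. The defect of a concave function
is at most one quarter of the length of the interval times the decrease of its slope
there. Hence at most $\min(2^i,2^{-i}/\eps')$ intervals of length $2^{-i}$ are bisected.
The sum over $i\ge0$ is at most $4/\sqrt{\eps'}$, so at most $3+8/\sqrt{\eps'}$ levels
are processed.

Let $\mathcal V$ be the final space. At a processed level, $W_{\mathcal V}$ is at most
the recorded value and at least the recorded value minus $\eps'$. On an interval that
was not bisected, its defect is thus at most $3\eps'$. A concave function exceeds its
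chord by at most twice its defect. The chord of $W_{\mathcal V}$ exceeds that of $W$ by
at most $\eps'$, and the latter lies below $W$. In both cases, therefore,
$\mathcal O(T_\eps)$ processed levels give $W_{\mathcal V}\le W+7\eps'$ at $\lambda'$ and
every level of the grid.

\emph{Choice of tuning parameters.}
If $L\le\eps^{-1/2}$, apply this procedure at the $L$ tuning parameters. Otherwise,
apply it at $\mathcal O(\eps^{-1/2})$ values from $\lambda$ to $2\lambda$ whose
consecutive ratios are at most $1+\sqrt{\eps'}$. Fix a grid level, which we suppress in
the notation. Let $\lambda'=(1-t)\lambda_-+t\lambda_+$ lie between two consecutive
values. Then $1/\lambda'=(1-t')/\lambda_-+t'/\lambda_+$ with $t'=t\lambda_+/\lambda'$,
and $0\le t'-t\le\sqrt{\eps'}$. Convexity in $1/\lambda'$ and concavity in $\lambda'$
give
\begin{align*}
W_{\mathcal V}(\lambda')&\le(1-t')W(\lambda_-)+t'W(\lambda_+)+7\eps',\\
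W(\lambda')&\ge(1-t)W(\lambda_-)+tW(\lambda_+).
\end{align*}
Since $G_{\tau,\lambda_+}\le(\lambda_+/\lambda_-)G_{\tau,\lambda_-}$ and $W\le1$, we have
$W(\lambda_+)-W(\lambda_-)\le\sqrt{\eps'}$. Subtracting yields
$W_{\mathcal V}(\lambda')-W(\lambda')\le8\eps'=\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.}
With $n$ products one can read $\mb K$. Alternatively, combine
Propositions~\ref{prop:alg} and~\ref{prop:cover}, with tolerance $\eps/8$ and $S$ a
sufficiently large constant multiple of $T_\eps L_\eps$. Because
$T_\eps L_\eps\le1/\eps\le1/(\lambda\eps)$, we have $S=\mathcal O(k)$. The number of
products is thus $\mathcal O(\{T_\eps^2L_\eps^2/(\lambda\eps)\}^{1/3})$.

\emph{Lower bound under \eqref{eq:cond}.}
Suppose that a spectral algorithm succeeds with at most $m/4$ products. Draw $\mb P$
uniformly of rank $m+4S$, and run the algorithm on the input of
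Section~\ref{sec:data}, using Proposition~\ref{prop:sim}. Then compute the vectors
$\bs\xi_s$ of Proposition~\ref{prop:embed} with $S$ more queries. They lie in the span
of the answers, and they satisfy \eqref{eq:goal} with probability at least
$2/3-1/10>1/2$. The number of queries is at most $m/4+9S\le m/2$. This contradicts
Proposition~\ref{prop:hidden}(b), so $Q>m/4$.

\emph{Choice of $p$, $q$ and $m$.}
From $T_\eps L_\eps\le1/\eps$ and $\eps\le\lambda\le1$, we get $M\le1/(\lambda\eps)$ and
$M\le\eps^{-4/3}$. By decreasing $c$, we may assume that $M$ exceeds any fixed
constant, and hence that $\eps\le c_1$. Let $p_0$ and $q_0$ be the largest powers of two
allowed by the first line of \eqref{eq:cond}. Then $p_0q_0\ge c_2T_\eps L_\eps$ for a
universal $c_2>0$. For a small universal $c_3\le1/100$, let $m\ge128$ be the largest
power of two not exceeding $c_3M$. In particular, $m\le n/100$.

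If $128p_0q_0\le m$, take $(p,q)=(p_0,q_0)$. Then
$m^3\le c_3^3c_2^{-2}S^2/(\lambda\eps)$. Otherwise, choose powers of two $p\le p_0$ and
$q\le q_0$ with $128pq=m$. Then $m^3=128^2S^2m\le128^2c_3S^2/(\lambda\eps)$. In both
cases \eqref{eq:cond} holds if $c_3$ is small enough, and $Q>m/4\ge c_3M/8$.

\emph{Positive definite matrices.}
For admissible $(\mb y,\mb K)$ and $t\in(0,1)$, the matrix
$\tilde{\mb K}=(1-t)\mb K+t\mb I$ is positive definite and admissible, and its spectral
products are spectral products of $\mb K$. Let $G$ and $\tilde G$ be the two objectives
at a grid point. Since the check loss is $1$-Lipschitz,
\[
G(b,(1-t)\bs\alpha)-\tilde G(b,\bs\alpha)
\le\frac tn\|\bs\alpha\|_1-\frac{\lambda't}2\|\bs\alpha\|^2\le\frac t{2n\lambda}.
\]
By \eqref{eq:dual} and $\tilde{\mb K}\succeq(1-t)\mb K$, we also have
$\min\tilde G\le(1-t)^{-1}\min G$, where $\min G\le1$. For sufficiently small $t$,
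depending only on $\lambda$ and $\eps$, an $\eps/2$-solution for $\tilde{\mb K}$
therefore yields an $\eps$-solution for $\mb K$. This proves the bound for positive
definite matrices at every tolerance up to $\lambda/2$, after a change of $c$.

For a tolerance $\eps\in(\lambda/2,\lambda]$, the same reduction yields
$2\eps$-solutions for $\mb K$. Proposition~\ref{prop:embed} holds for $2\eps$-solutions
with the same proof if $\eps_0$ is defined as $2\eps/\omega^2$ and $c_1$ is decreased.
The bound follows in this case as well.\qed

\end{document}
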